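# The End of Imagination: Mode Collapse Far Beyond the Entropy Wall

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaginative Generative AI (IGA), introduced by Farnia, Goli and Gohari, rewards a generator for the von Neumann entropy of its kernel covariance operator. Increasing the reward multiplier $\lambda$ traces a path that can cross the entropy of the data, called the *entropy wall*. We ask where this path ends, and show that for the Gaussian kernel it ends in **collapse**. For every compactly supported base model on $\mathbb R^m$, the targets converge to a law carried by a set of Hausdorff dimension at most $m-1$. On an interval, this maximum-Vendi law is **purely atomic with infinitely many atoms**. They accumulate only at the midpoint, and we find the logarithmic asymptotics of their positions and masses, which decay faster than doubly exponentially. The entropy energy of this law is nevertheless constant on the whole interval. On a box, the limit is again atomic, and for base densities bounded below the differential entropy falls at least as fast as $(m/2-o(1))\log\lambda$. The proofs combine an exact recursion in canonical moments with total positivity.

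## 1 Introduction

> *"You never know what is enough unless you know what is more than enough."*
> — William Blake

Diversity regularization is meant to keep a generator from concentrating on a few outputs. The IGA framework of Farnia, Goli and Gohari [1] does this at the level of distributions. It replaces a pretrained model $P_\theta$ by

$$
Q_\lambda=\arg\min_Q\ \bigl\{\mathrm{KL}(Q\|P_\theta)-\lambda H(Q)\bigr\}, \tag{1}
$$

where $H$ is the spectral entropy, the logarithm of the Vendi score [2, 3]. Up to the entropy wall $\rho_\star=H(P_{\rm data})$, this repairs the diversity deficit reported in [4]. Past the wall, it is interpreted as imagination.

The entropy $H(Q_\lambda)$ is nondecreasing in $\lambda$, so one expects the samples to keep spreading out. With orthogonal features on a finite set they do: $Q_\lambda\propto P_\theta^{1/(1+\lambda)}$ tends to the uniform law. The real-image benchmarks of [1], however, approximate a Gaussian kernel on a continuous embedding space. This leads to our question:

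> *What does a generator produce when its imagination is increased without limit?*

The path has an endpoint $Q_\infty$, which depends on $P_\theta$ only through its support. We describe it in two settings.

**(Setting I) General Supports: Loss of Dimension.** On every compact support, $Q_\infty$ is singular. If the base model has a density, its differential entropy therefore tends to $-\infty$ along the path, even as its Vendi score rises.

**(Setting II) Intervals and Boxes: A Cascade of Atoms.** Here $Q_\infty$ has countable support. This recalls Smith's theorem [5] that the amplitude-constrained Gaussian channel has a finitely supported optimal input. Smith's proof shows that the first variation of the objective cannot be constant on the interval. For spectral entropy, the first variation *is* constant and the support is *never* finite, so atomicity needs a different proof.

Our contributions are the following:

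- We prove that the endpoint has dimension at most $m-1$ on every compact set, which is sharp (Theorem 1).
- We show that the path falls arbitrarily far below the entropy walls of finer kernels (Corollary 1).
- We determine the structure and decay of the atoms on every interval and box (Theorem 2 and Corollary 2).
- We bound the speed of the collapse in $\lambda$ (Theorem 3).

## 2 Preliminaries

### 2.1 Representation Space and Kernel Covariance Operator

We work in the embedding space $\mathbb R^m$. By the chain rule for KL divergence, solving (1) commutes with pushing forward by the embedding. Throughout, $K=\operatorname{supp}P_\theta$ is compact.

After rescaling, the Gaussian kernel is $e^{-|x-y|^2/2}=\langle\phi(x),\phi(y)\rangle$, where

$$
\phi(x)=e^{-|x|^2/2}v(x),\qquad v(x)=\bigl(x^{\mathbf i}/\sqrt{\mathbf i!}\bigr)_{\mathbf i\in\mathbb N^m}\in\ell^2 .
$$

The covariance operator $\Sigma_Q=\int\phi\phi^\top dQ$ is positive and has unit trace.

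### 2.2 Spectral Entropy and Entropy Energy

We use the unsmoothed entropy and energy,

$$
H(Q)=-\operatorname{Tr}\Sigma_Q\log\Sigma_Q,\qquad
G_Q(x)=\lim_{\delta\downarrow0}\bigl\langle\phi(x),-\log(\Sigma_Q+\delta I)\phi(x)\bigr\rangle\in[0,\infty].
$$

Thus $H(Q)=\int G_Q\,dQ$. We write $H^{(\tau)}$ for the spectral entropy of the kernel $e^{-|x-y|^2/2\tau^2}$, and $h_{\rm diff}$ for differential entropy.

## 3 The Endpoint of the IGA Path: From Diversity to Singularity

We first identify the limit and check that it also arises in the finite-dimensional, smoothed setting of [1].

**Proposition 1 (The endpoint).**

1. **Uniqueness.** $H$ has a unique maximizer $Q_\infty$ among laws on $K$. Put $\rho_\infty=H(Q_\infty)$ and $G_\infty=G_{Q_\infty}$. Then $G_\infty\le\rho_\infty$ on $K$, with equality $Q_\infty$-almost everywhere.
2. **Convergence.** Each $Q_\lambda$ exists and is unique, and $Q_\lambda\to Q_\infty$ weakly as $\lambda\to\infty$.
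3. **Finite features.** Take unit-norm feature maps of dimensions $d_i\ge2$ with a common Lipschitz constant, whose kernels converge uniformly on $K^2$ to the Gaussian kernel. Define IGA targets using the entropy of $(1-\varepsilon_i)\Sigma_Q+\varepsilon_iI/d_i$ and multipliers $\lambda_i$. If $\lambda_i\to\infty$ and $\varepsilon_i\log d_i\to0$, these targets also converge weakly to $Q_\infty$.

Paired sine and cosine random Fourier features satisfy the feature hypotheses almost surely as $d_i\to\infty$.

**Theorem 1 (Loss of dimension).** For every compact $K\subset\mathbb R^m$, the law $Q_\infty$ is carried by a Borel set of Hausdorff dimension at most $m-1$. If $K$ is a ball, no set of smaller dimension carries it.

The theorem requires no regularity of $K$. It implies that crossing one entropy wall can mean falling behind others.

**Corollary 1 (Falling below finer walls).** Suppose that $P_\theta$ has a density, and that $P_{\rm data}$ has a bounded density supported in $K$. Then $H(Q_\lambda)>\rho_\star$ for all large $\lambda$, while

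$$
\mathrm{TV}(Q_\lambda,P_{\rm data})\to1,\qquad h_{\rm diff}(Q_\lambda)\to-\infty,
$$

$$
\lim_{\tau\to0}\ \lim_{\lambda\to\infty}\ \bigl[H^{(\tau)}(Q_\lambda)-H^{(\tau)}(P_{\rm data})\bigr]=-\infty .
$$

These results are proved in Appendix C.

## 4 The Endpoint on Intervals and Boxes: An Infinite Cascade of Atoms

### 4.1 The Maximum-Vendi Law on an Interval

**Theorem 2 (Structure of the endpoint).** Let $K=[-A,A]$ with $A>0$.

1. **Atomicity.** There are $w_k>0$ and $A=x_1>x_2>\cdots$ with $x_k\to0$ such that
$$
Q_\infty=\sum_{k\ge1}w_k(\delta_{x_k}+\delta_{-x_k}).
$$
2. **Decay.** There is a constant $\kappa=\kappa(A)\in(0,\infty)$ such that, as $k\to\infty$,
$$
\log\frac1{w_k}\sim\kappa\,\frac{(2k-2)!}{A^{4k-4}},\qquad
\log\frac1{x_k}\sim\frac\kappa2\,\frac{(2k-1)!}{A^{4k-2}} .
$$
3. **Flat energy.** $G_\infty(x)=\rho_\infty$ for all $|x|\le A$, and $G_\infty(x)=\infty$ for all $|x|>A$.
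4. **Effective size.** For every integer $n\ge62(1+A^2)$, some law with at most $n$ atoms lies within 2-Wasserstein distance $\exp(-3^n)$ of $Q_\infty$.

By part 3, every law $Q$ on the interval satisfies $H(Q)=\rho_\infty-D(\Sigma_Q\|\Sigma_{Q_\infty})$, where $D$ is quantum relative entropy. This is the identity that the uniform law satisfies for Shannon entropy on a finite set. The energy rates a point in an empty gap as exactly as novel as the heaviest atom.

The proof parametrizes symmetric measures by canonical moments, which can be varied independently. Stationarity gives an exact recursion for certain normalized derivatives $Y_n$, forcing them to grow at least like $n!/A^{2n}$. Total positivity shows that $Y_n$ is comparable to $\log(n!/h_n)$, where $h_n$ is the squared norm of the $n$th monic orthogonal polynomial. Such rapid decay of $h_n$ makes the Jacobi operator compact, and hence the measure atomic.

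**Remark 1 (The role of the kernel).** For the Laplace kernel $e^{-|x-y|}$, parts 1 and 2 of Proposition 1 hold with the same proof, but the endpoint has support equal to $K$. Indeed, its reproducing kernel Hilbert space contains smooth bump functions. At any point outside the support, the feature vector therefore has a component in $\ker\Sigma_{Q_\infty}$, and the energy is infinite.

### 4.2 Boxes and the Speed of Collapse

**Corollary 2 (Boxes).** If $K=\prod_{i=1}^m[-A_i,A_i]$, then $Q_\infty$ is the product of the laws in Theorem 2. Its support is countable. Its Shannon entropy is finite and bounds its spectral entropy for every normalized kernel.

**Theorem 3 (Speed of collapse).** Let $K$ be such a box, and let $P_\theta$ have a density bounded below by a positive constant on $K$. For every $a\in(0,1/2)$, as $\lambda\to\infty$,

$$
Q_\lambda\bigl\{x:\operatorname{dist}(x,\operatorname{supp}Q_\infty)\le\lambda^{-a}\bigr\}\to1 .
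$$

Moreover, $h_{\rm diff}(Q_\lambda)\le-(m/2-o(1))\log\lambda$.

These results are proved in Appendix D.

## 5 Conclusion and Discussion

For the Gaussian kernel on a compact set, the Vendi reward is maximized by a singular law, and it is the KL anchor that keeps the IGA target diffuse. Monitoring the entropy at a sufficiently fine second bandwidth would detect the collapse.

Our results concern exact targets at large $\lambda$. They make no claim about the frozen-pilot sampler or the finite multipliers tested in [1]. Theorem 1 is also uninformative when $K$ already has dimension at most $m-1$. On a sphere, for example, the endpoint is uniform. We leave open whether the endpoint on a ball is carried by countably many spheres.

## Appendix A. Related Work

**Maximizing spectral diversity.** The theory in [1] treats the target at a fixed multiplier and proves monotonicity along the path. Wu and Farnia [6] give a minimax interpretation of maximum von Neumann entropy in finite dimension. The optimality condition in Proposition 1 is the familiar one for optimal signal ensembles [7]. Leinster and Roff [8] maximize a different, non-spectral family of similarity-based entropies. We know of no earlier description of the Gaussian-kernel Vendi maximizer, even on an interval.

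**Discrete optimizers.** For the classical Gaussian channel, Smith [5] proved finite support, Dytso et al. [9] bounded its size by $O(A^2)$, and [10] studies its large-amplitude asymptotics. Minimizers of smooth quadratic energies on an interval, which include the order-two analogue of our problem, also have finite support [11]. Since $\phi(x)$ is a coherent state, $H(Q)$ is a Holevo information. Theorem 2 thus shows that Smith's finiteness conclusion fails for real coherent states at every amplitude, while atomicity survives.

**Techniques.** Optimizing over canonical moments comes from optimal design [12]. The lattice-path description of moments and their minors is classical [13]. Integral formulas relating entropy to elementary symmetric polynomials appear in [14]. The polynomial dichotomy in Theorem 1 is modeled on the treatment of exceptional sets in pluripotential theory. Our main new estimate is Lemma 6, which controls the derivative of the full spectral entropy in each Jacobi coefficient.

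## Appendix B. Extended Preliminaries

Positive constants $c,C$ may change between lines. We use three facts about density operators of finite entropy [15].

- **(E1)** The relative entropy $D(S\|S')=\operatorname{Tr}S(\log S-\log S')$ is nonnegative and does not increase under measurement. Entropy is strictly concave.
- **(E2)** The entropy of a mixture is at most the average entropy of its components plus the Shannon entropy of its weights.
- **(E3)** Entropy is subadditive on tensor products, with equality for product states.

**Lemma 1 (Continuity).** Consider unit-norm feature maps on $K$ with $\|\psi(x)-\psi(y)\|^2\le L|x-y|$. There are $C,\beta>0$, depending only on $K$ and $L$, such that all their spectral entropies are at most $C$. Any two of their covariance spectra, listed in decreasing order, have entropies differing by at most $C\sup_j|\sigma_j-\sigma_j'|^\beta$.

*Proof.* Project onto the features of an $N$-point net of mesh $CN^{-1/m}$. This gives $\sum_{j>N}\sigma_j\le CN^{-1/m}$, so $\sigma_j\le Cj^{-1-1/m}$. Fix $a\in(\frac m{m+1},1)$ and $\beta=(1-a)/2$. Then $\sum_j\sigma_j^a\le C$. Both claims follow because $-t\log t$ is Hölder of order $a+\beta$ on $[0,1]$. ∎

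By Weyl's inequality, $\sup_j|\sigma_j-\sigma_j'|\le\|\Sigma_Q-\Sigma_{Q'}\|$ when the kernel is fixed. Hence $H$ is weakly continuous. When $Q$ is fixed, the same supremum is at most the uniform distance between the kernels, as one sees from their integral operators on $L^2(Q)$.

We identify $f\in\ell^2$ with the entire function $f(z)=\sum_{\mathbf i} f_{\mathbf i}z^{\mathbf i}/\sqrt{\mathbf i!}$, and $\|f\|$ denotes its $\ell^2$ norm. Fix $Q$ and put $d\mu=e^{-|x|^2}dQ$, so that $\langle f,\Sigma_Qf\rangle=\int|f|^2d\mu$. For $z\in\mathbb C^m$, define

$$
R_t(z)=\langle v(z),(I+t\Sigma_Q)^{-1}v(z)\rangle=\sup_{f\ne0}\frac{|f(z)|^2}{\|f\|^2+t\int|f|^2d\mu},
\qquad E(z)=\int_1^\infty R_t(z)\frac{dt}t. \tag{2}
$$

**Lemma 2 (Analyticity).** For real $x$, $G_Q(x)$ is finite exactly when $E(x)$ is finite. If $E$ is locally bounded on an open set $\Omega\subset\mathbb C^m$, then $G_Q$ is real-analytic on $\Omega\cap\mathbb R^m$.

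*Proof.* By the spectral theorem, $E(z)$ is the quadratic form of $\log(I+\Sigma_Q^{-1})$ at $v(z)$. The first claim follows from $0\le\log(1+1/\sigma)+\log\sigma\le\log2$ on $(0,1]$.

For $0<\delta\le1$ and $0\le\sigma\le1$, we have $|\log(\sigma+\delta)|\le\log(1+1/\sigma)$. The entire functions $-e^{-z\cdot z}v(z)^\top\log(\Sigma_Q+\delta I)v(z)$ are therefore bounded in modulus by $|e^{-z\cdot z}|E(z)$. They converge to $G_Q$ at real points as $\delta\downarrow0$, so Montel's theorem gives the second claim. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 1

Continuity and weak compactness give a maximizer. Its covariance is unique by (E1). The covariance determines the law, because $\langle\phi(x),\Sigma_Q\phi(x)\rangle=\int e^{-|x-y|^2}dQ(y)$ and Gaussian convolution is injective.

For $x\in K$ and $t\in(0,1)$, let $Q^t=(1-t)Q_\infty+t\delta_x$. By (E1),

$$
\rho_\infty\ge\int G_{Q^t}\,dQ^t\ge(1-t)\rho_\infty+tG_{Q^t}(x).
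$$

Thus $\langle\phi(x),-\log(\Sigma_{Q^t}+\delta I)\phi(x)\rangle\le\rho_\infty$. Letting $t\downarrow0$ and then $\delta\downarrow0$ gives $G_\infty(x)\le\rho_\infty$. Equality holds almost everywhere since $\int G_\infty dQ_\infty=\rho_\infty$.

The objective in (1) is lower semicontinuous and strictly convex where finite, so $Q_\lambda$ exists uniquely. For any law $Q$ on $K$,

$$
H(Q_\lambda)\ge H(Q)-\mathrm{KL}(Q\|P_\theta)/\lambda. \tag{3}
$$

Finite mixtures of $P_\theta$ conditioned on small balls have finite divergence and are weakly dense among laws on $K$. Hence every limit point of $Q_\lambda$ maximizes $H$.

In part 3, the approximate entropies converge to $H$ uniformly in $Q$. This follows from Lemma 1 and [1, Lemma 3], which bounds the effect of smoothing by $\varepsilon\log d$ plus the binary entropy of $\varepsilon$, for $\varepsilon\le1/2$. So (3) holds up to $o(1)$, and the same argument applies. ∎

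### C.2 Proof of Theorem 1

We use three classical results.

- **Slicing** [16, Chapters 8 and 10]. If $m\ge2$ and a compact set has dimension greater than $m-1$, then a family of parallel lines of positive $(m-1)$-dimensional measure meets it in sets of positive dimension.
- **Frostman's lemma** [16, Chapter 8]. A compact subset of a line with positive dimension carries a probability measure $\nu$ with $\nu([s,s+r])\le Cr^a$ for some $a>0$.
- **Remez inequality** [17]. If $F$ has positive volume in a cube $\mathcal C$ and $\deg g\le n$, then $\sup_{\mathcal C}|g|\le(4m|\mathcal C|/|F|)^n\sup_F|g|$.

Take $Q=Q_\infty$, and fix a cube $\mathcal C$ with $K$ in its interior. Let $\Lambda_n\in[1,\infty]$ be the best constant in

$$
\sup_{\mathcal C}|g|\le\Lambda_n\|g\|_{L^2(Q)},\qquad\deg g\le n .
$$

It is the same for real and complex polynomials.

**Case 1: $\Lambda_n\le n^{n/4}$ for all large $n$.** Fix a complex ball containing $\mathcal C$. Let $g$ be the degree-$n$ Taylor polynomial of $f\in\ell^2$. On the ball, Cauchy–Schwarz gives $|f-g|\le C^n\|f\|/\sqrt{n!}$. Bernstein's growth estimate, applied in each coordinate, gives $|g|\le C^n\sup_{\mathcal C}|g|$. Therefore

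$$
|f(z)|\le C^n\Lambda_n\bigl(\|f\|_{L^2(\mu)}+\|f\|/\sqrt{n!}\bigr).
$$

By (2), $R_t(z)\le C^n\Lambda_n^2/n!$ for $t\ge n!$. Integrating over the intervals $[n!,(n+1)!]$ shows that $E$ is bounded on the ball. The ball is arbitrarily large, so $G_\infty$ is real-analytic on $\mathbb R^m$.

Jensen's inequality gives $G_\infty(x)\ge-\log\langle\phi(x),\Sigma_Q\phi(x)\rangle\ge\operatorname{dist}(x,K)^2$, so $G_\infty$ is not constant. Hence $Q$ is carried by the zero set of the nonzero analytic function $F=G_\infty-\rho_\infty$. That set lies in the countable union of smooth hypersurfaces $\{\partial^{\mathbf i}F=0,\ \nabla\partial^{\mathbf i}F\ne0\}$.

**Case 2: $\Lambda_n>n^{n/4}$ for $n$ in an infinite set $\mathcal N$.** For these $n$, choose real polynomials $g_n$ of degree at most $n$ with $\sup_{\mathcal C}|g_n|=1$ and $\|g_n\|_{L^2(Q)}\le n^{-n/4}$. By Markov's inequality and Borel–Cantelli, $Q$ is carried by the union of the compact sets

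$$
F_N=\{x\in K:\ |g_n(x)|\le n^{-n/8}\text{ for all }n\in\mathcal N,\ n\ge N\}.
$$

Suppose that $\dim F_N>m-1$. Take a line meeting $F_N$ in positive dimension, and a Frostman measure $\nu$ on the intersection. Identify the part of the line inside $\mathcal C$ with an interval $\Gamma$. Then

$$
\sup_{s\in\Gamma}\log|s-\zeta|\le\int\log|s-\zeta|\,d\nu(s)+C\qquad\text{for all }\zeta\in\mathbb C .
$$

For bounded $\zeta$ this follows from the Frostman bound, and for large $\zeta$ both sides are $\log|\zeta|+O(1)$. Factoring the restriction of $g_n$ gives $\sup_\Gamma|g_n|\le e^{Cn}n^{-n/8}$ for $n\ge N$.

By slicing and Fubini, or directly if $m=1$, we get $|g_n|^{1/n}\to0$ on a subset of $\mathcal C$ of positive volume. By Egorov's theorem, the convergence is uniform on such a subset. This contradicts the Remez inequality. Thus every $F_N$ has dimension at most $m-1$.

**Sharpness.** On a ball, uniqueness makes $Q_\infty$ rotation invariant, and it is not a point mass. Any Borel set carrying it therefore has positive surface measure on some sphere. ∎

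### C.3 Proof of Corollary 1

Since $Q_\infty$ is singular, it differs from $P_{\rm data}$, and so $\rho_\infty>\rho_\star$. Total variation and relative entropy are weakly lower semicontinuous. Applying this to $\mathrm{TV}(\cdot,P_{\rm data})$ and to the divergence from the uniform law on a large cube gives the first two limits.

Partition $\mathbb R^m$ into cubes of side $\tau$, and let $\bar Q_\tau$ be the histogram law of $Q_\infty$. The cell masses have Shannon entropy $m\log(1/\tau)+h_{\rm diff}(\bar Q_\tau)$. By scaling and Lemma 1, any law on one cell has $H^{(\tau)}\le C$. Hence (E2) gives

$$
H^{(\tau)}(Q_\infty)\le m\log(1/\tau)+h_{\rm diff}(\bar Q_\tau)+C.
$$

As $\tau\to0$, $\bar Q_\tau\to Q_\infty$ weakly, so $h_{\rm diff}(\bar Q_\tau)\to-\infty$. On the other hand, entropy is at least $-\log\operatorname{Tr}\Sigma^2$, so

$$
H^{(\tau)}(P_{\rm data})\ge-\log\iint e^{-|x-y|^2/\tau^2}dP_{\rm data}\,dP_{\rm data}\ge m\log(1/\tau)-C .
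$$

Weak continuity of $H^{(\tau)}$ for fixed $\tau$ finishes the proof. ∎

## Appendix D. Proofs for Section 4

### D.1 Jacobi Coordinates and an Exact Recursion

Let $K=[-A,A]$, $B=A^2$, $d\mu=e^{-x^2}dQ_\infty$ and $M=\Sigma_{Q_\infty}$. Uniqueness makes $\mu$ symmetric. Its support is infinite. Otherwise some polynomial would vanish on the support but not at some $x\in K$, and (2) would give $G_\infty(x)=\infty$.

The monic orthogonal polynomials of $\mu$ satisfy $\pi_{n+1}=x\pi_n-b_n\pi_{n-1}$ with $b_n>0$. Put

$$
h_n=\int\pi_n^2\,d\mu=h_0b_1\cdots b_n,\qquad s_n=\frac{h_n}{n!},\qquad\ell_n=\log\frac1{s_n}.
$$

We use the canonical-moment parametrization [12]. Symmetric measures on $[-A,A]$ with infinite support and mass $h_0$ correspond bijectively to sequences $(p_n)_{n\ge1}$ in $(0,1)$, through

$$
b_n=Bq_{n-1}p_n,\qquad q_0=1,\quad q_n=1-p_n. \tag{4}
$$

In particular, $b_n\le B$.

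Let $J$ be the Jacobi operator on $\ell^2$, with basis $e_0,e_1,\dots$, zero diagonal and $J_{n-1,n}=J_{n,n-1}=\sqrt{b_n}$. Its spectral measure at the cyclic vector $e_0$ is $\mu/h_0$. With $\mu_r=\int x^rd\mu$, we have

$$
M_{ij}=\frac{\mu_{i+j}}{\sqrt{i!\,j!}},\qquad M=VV^\top,\qquad
V_{ij}=\sqrt{\frac{h_0}{i!}}\,\langle e_j,J^ie_0\rangle=\sqrt{\frac{h_j}{i!}}\,L_{ij}. \tag{5}
$$

Here $L_{ij}$ is a sum over nonnegative $\pm1$ walks of length $i$ from $0$ to $j$. A down-step from level $r$ has weight $b_r$, and an up-step has weight $1$. The three-term recurrence gives $x^i=\sum_jL_{ij}\pi_j(x)$ and $V^\top\pi_n=\sqrt{h_n}\,e_n$.

With $h_0$ fixed, (5) defines $V$ and $M$ for every bounded positive sequence $b$. Row $i$ of $V$ sums to at most $\sqrt{h_0/i!}\,(2\sup_r\sqrt{b_r})^i$. It follows that $V$ is trace class and smooth in any finite set of the $b_r$. For a given $n\ge1$, a dot denotes $b_n\,\partial/\partial b_n$.

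Let $T=e^{\rho_\infty}$, and define

$$
S(M)=\operatorname{Tr}\bigl[(1-\rho_\infty)M-M\log M\bigr]
=\int_0^\infty\bigl[\log\det(I+tM)-t\,\mathbf 1_{t<T}\operatorname{Tr}M\bigr]\frac{dt}{t^2}.
$$

The equality is an elementary integral for each eigenvalue. Set

$$
u_n(t)=b_n\frac{\partial}{\partial b_n}\log\det(I+tM)=2t\operatorname{Tr}\bigl[V^\top(I+tM)^{-1}\dot V\bigr].
$$

Since $\|V^\top(I+tM)^{-1}\|\le1/(2\sqrt t)$, we have

$$
|u_n(t)|\le\sqrt t\,\|\dot V\|_1,\qquad
u_n(t)-t\operatorname{Tr}\dot M=-t^2\operatorname{Tr}\bigl[M(I+tM)^{-1}\dot M\bigr], \tag{6}
$$

where $\|\cdot\|_1$ is the trace norm. These give locally uniform integrable bounds. So $S$ is continuously differentiable in any finite set of coefficients, and

$$
U_n:=\dot S=\int_0^\infty\bigl[u_n(t)-t\,\mathbf 1_{t<T}\operatorname{Tr}\dot M\bigr]\frac{dt}{t^2}. \tag{7}
$$

From now on, derivatives are evaluated at the optimizer. Put $Y_n=U_n/s_n$.

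**Lemma 3 (Exact recursion).** For every $n\ge1$,

$$
Y_{n+1}=\frac{n+1}{Bp_np_{n+1}}\,Y_n.
$$

*Proof.* Varying $p_n$ in $(0,1)$ produces a matrix $c\,\Sigma_Q$, with $c>0$ and $Q$ a law on $K$. For such a matrix,

$$
S(c\,\Sigma_Q)=c\,(H(Q)-\rho_\infty)+c-c\log c\le1=S(M).
$$

Thus $\partial S/\partial p_n=0$. By (4), $p_n$ enters only $b_n$ and $b_{n+1}$, so $U_n/p_n=U_{n+1}/q_n$. Combine this with $s_{n+1}/s_n=Bq_np_{n+1}/(n+1)$. ∎

### D.2 A Two-Sided Estimate for the Entropy Derivative

Define $\gamma_n=\|\pi_n\|^2/n!$ and $\alpha_n=\operatorname{Tr}\dot M/s_n$.

**Lemma 4 (Path counts).** For every $n\ge1$,

$$
1\le\gamma_n\le e^{2B},\qquad1\le\alpha_n\le e^{11B},\qquad
\|\dot M\|_1\le3ne^{22B}s_n,\qquad\|\dot V\|_1\le2^ne^{16B}\sqrt{s_n}.
$$

If $b_j\to0$, then $\alpha_n\to1$ and $\gamma_n\to1$.

*Proof.* **The bound on $\gamma_n$.** Write $\pi_n=\sum_k(-1)^kc_{n,k}x^{n-2k}$. The coefficient $c_{n,k}$ is the sum of $\prod b_j$ over $k$-subsets of $\{1,\dots,n-1\}$ with no consecutive elements. Hence $c_{n,k}\le\binom{n-k}kB^k$, and

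$$
\gamma_n=\sum_kc_{n,k}^2\frac{(n-2k)!}{n!}\le\sum_k\frac{B^{2k}}{k!^2}\le e^{2B}.
$$

The term $k=0$ equals $1$. If $b_j\to0$, then $c_{n,k}\le(\sum_{j<n}b_j)^k=o(n^k)$ for each $k\ge1$. Dominated convergence gives $\gamma_n\to1$.

**The bounds on $\dot M$.** The moment $\mu_{2n+2k}=h_0L_{2n+2k,0}$ depends on $b_n$ only through closed walks that reach level $n$. By reflection, there are at most $\binom{2n+2k}k$ of these. Each has one down-step from every level $1,\dots,n$, and $k$ surplus down-steps. Therefore

$$
\frac{\dot\mu_{2n+2k}}{s_n(n+k)!}\le(k+1)B^k\binom{2n+2k}k\frac{n!}{(n+k)!}\le(k+1)\frac{(2eB)^k}{k!}. \tag{8}
$$

The last step uses $n+i\ge(n+k)i/k$ for $1\le i\le k$. The left sides of (8) sum to $\alpha_n$, and the term $k=0$ equals $1$. Since $k+1\le2^k$, we get $\alpha_n\le e^{4eB}\le e^{11B}$.

The trace norm is at most the sum of the absolute entries. Also, $i!\,j!\ge r!^2$ when $i+j=2r$. Using $2n+2k+1\le3n(k+1)$ and (8),

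$$
\|\dot M\|_1\le\sum_k(2n+2k+1)\frac{\dot\mu_{2n+2k}}{(n+k)!}\le3ne^{8eB}s_n\le 3ne^{22B}s_n .
$$

Now suppose $b_j\to0$. Fix $k\ge1$ and a level $R$, and let $n>R$. A walk with a surplus down-step from above $R$ has surplus weight at most $B^{k-1}\sup_{j>R}b_j$. Any other walk goes above $R$ just once, straight up to $n$ and back, so the number of these is bounded independently of $n$. The left side of (8) thus has upper limit at most $C_k\sup_{j>R}b_j$ as $n\to\infty$. Let $R\to\infty$ and apply dominated convergence to get $\alpha_n\to1$.

**The bound on $\dot V$.** Expand $J^{n+k}e_0$ into at most $2^{n+k}$ walks. A walk reaching level $n$ has weight at most $\sqrt{h_n/h_0}\,A^k$. Its degree in $b_n$ is at most $(k+1)/2\le2^{k-1}$. Hence

$$
\|\dot V\|_1\le2^{n-1}\sqrt{s_n}\sum_k\frac{(4A)^k}{\sqrt{k!}}\le2^ne^{16B}\sqrt{s_n},
$$

by the Cauchy–Schwarz bound $\sum_ky^k/\sqrt{k!}\le\sqrt2\,e^{y^2}$. ∎

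**Lemma 5 (Positivity).** For all $n\ge1$ and $t>0$,

$$
\frac{ts_n}{\gamma_n+ts_n}\le u_n(t)\le t\alpha_ns_n .
$$

*Proof.* Order the indices with all even ones first, so that $L$ is block diagonal. Within a block, view $L_{ij}$ as counting paths from $(-i,0)$ to $(0,j)$ with steps $(1,\pm1)$ in the upper half-plane. Disjoint paths must connect sources to sinks in order. By the Lindström–Gessel–Viennot lemma (see [13]), each minor of a block is the total weight of the corresponding disjoint path families. Thus every minor of $L$ is a polynomial in $b$ with nonnegative coefficients.

**Upper bound.** By (5), the entries of each exterior power $\wedge^kV$ are nonnegative and nondecreasing in $b_n$. So $\|\wedge^kV\|^2=\sigma_1\cdots\sigma_k$ is nondecreasing in $b_n$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $M$.

Weyl's majorant theorem [18, Chapter 1] states that if none of these products decreases, then neither does $\sum_jg(\sigma_j)$, for any nondecreasing $g\ge0$ with $g(e^u)$ convex. The function $g(\sigma)=t\sigma-\log(1+t\sigma)$ qualifies, since $\sigma g'(\sigma)=t^2\sigma^2/(1+t\sigma)$ is nonnegative and increasing. Differentiating gives $t\operatorname{Tr}\dot M-u_n(t)\ge0$.

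**Lower bound.** The Fredholm expansion and Cauchy–Binet give

$$
\det(I+tM)=\det(I+tV^\top V)=\sum_{|\mathcal I|=|\mathcal J|}t^{|\mathcal J|}\det(V_{\mathcal I\mathcal J})^2 .
$$

Each term is a polynomial in $b_n$ with nonnegative coefficients, and is divisible by $b_n$ if $n\in\mathcal J$. Hence $u_n(t)$ is at least the fraction of the sum contributed by terms with $n\in\mathcal J$. By Cramer's rule, this fraction is $1-[(I+tV^\top V)^{-1}]_{nn}$. Finally,

$$
[(I+tV^\top V)^{-1}]_{nn}=\min_f\Bigl\{\|e_n-V^\top f\|^2+\frac{\|f\|^2}t\Bigr\}
\le\min_{y\in\mathbb R}\Bigl\{(1-y)^2+\frac{y^2\gamma_n}{ts_n}\Bigr\}=\frac{\gamma_n}{\gamma_n+ts_n},
$$

on taking $f=y\pi_n/\sqrt{h_n}$. ∎

**Lemma 6 (The derivative measures $\ell_n$).** Let $n_0=\lceil30(1+B)\rceil$. For $n\ge n_0$, we have $\ell_n\ge2n$ and

$$
\frac{\ell_n-n}{\gamma_n}\le Y_n\le\alpha_n(\ell_n+3n). \tag{9}
$$

In particular, $\tfrac12e^{-2B}\ell_n\le Y_n\le3e^{11B}\ell_n$.

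*Proof.* Since $h_0\le1$, we have $s_n\le B^n/n!\le e^{-2n}$. Applying (E1) against $\operatorname{diag}(2^{-i-1})$ gives $\rho_\infty\le(1+\int x^2dQ_\infty)\log2\le1+B$.

Let $\Pi$ project onto the coordinates $i\ge n$. On $K$ we have $\|\Pi\phi(x)\|^2\le B^n/n!$, so $\|\Pi M\|\le e^{-n}$. Since $\dot M_{ij}=0$ for $i+j<2n$, we can write $\dot M=\Pi\dot M+(I-\Pi)\dot M\Pi$. It follows that

$$
\bigl|\operatorname{Tr}[M(I+tM)^{-1}\dot M]\bigr|\le2e^{-n}\|\dot M\|_1 .
$$

By (6) and Lemma 4, the part of (7) over $(0,T)$ has absolute value at most

$$
6ne^{1+23B-n}s_n\le e^{-2B}s_n\le s_n/\gamma_n ,
$$

where we used $25B\le5n/6-25$. By Lemma 5, this part is also nonpositive.

The part over $(T,\infty)$ is at least

$$
\int_T^\infty\frac{s_n\,dt}{t(\gamma_n+ts_n)}=\frac{s_n}{\gamma_n}\log\Bigl(1+\frac{\gamma_n}{Ts_n}\Bigr)\ge\frac{s_n}{\gamma_n}(\ell_n-\rho_\infty).
$$

As $\rho_\infty+1\le n$, the lower bound follows.

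For the upper bound, split the integral at $T'=4^ne^{32B}/s_n\ge T$. Use Lemma 5 on $(T,T')$, and (6) with Lemma 4 on $(T',\infty)$. This gives $U_n\le\alpha_ns_n\log T'+2s_n$. The claim follows from $n\log4+32B+2\le3n$. ∎

### D.3 Proof of Theorem 2

**Step 1: effective size.** Lemma 3 gives $Y_{j+1}\ge30Y_j>0$ for $j\ge n_0$. If $n\ge62(1+B)$, then $n\ge2n_0$, and Lemma 6 yields

$$
\ell_n\ge\tfrac16e^{-13B}\ell_{n_0}30^{\,n-n_0}\ge10e^{-13B}30^{n/2}\ge10\cdot4^n .
$$

Move each point $x$ to its nearest zero of $\pi_n$. The displacement is at most $|\pi_n(x)|^{1/n}$, so the 2-Wasserstein cost is at most

$$
\Bigl(\int\pi_n^2\,dQ_\infty\Bigr)^{1/2n}\le\bigl(e^Bn!\,e^{-\ell_n}\bigr)^{1/2n}\le\exp(-3^n).
$$

This proves part 4. In the remaining steps, constants may depend on $A$.

**Step 2: the Jacobi coefficients.** Lemmas 3 and 6 give $\ell_{n+1}\ge cn\ell_n/p_{n+1}$ for $n\ge n_0$. Hence $\ell_n=o(\ell_{n+1})$ and $\log(1/p_{n+1})\le\log\ell_{n+1}+C$. It follows that

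$$
\log\frac1{b_{n+1}}=\ell_{n+1}-\ell_n-\log(n+1)\sim\ell_{n+1}. \tag{10}
$$

By (4), also $\log(1/q_n)\sim\ell_{n+1}$. Thus $\sum q_n<\infty$ and $\prod p_n>0$. Lemma 3 now shows that $Y_nB^n/n!$ converges to some $\kappa\in(0,\infty)$. Since $b_n\to0$, Lemma 4 and (9) give

$$
\ell_n\sim Y_n\sim\kappa\,n!/B^n. \tag{11}
$$

**Step 3: positions.** Because $b_n\to0$, the operator $J$ is compact. The support of $\mu$ is its spectrum, so it has the form $\{0\}\cup\{\pm x_k\}$ with $A\ge x_1>x_2>\cdots\to0$. The zeros of $\pi_n$ are the eigenvalues of the leading $n\times n$ block of $J$. By the min–max principle, the $j$th largest positive zero is at most $x_j$. Therefore

$$
b_1b_3\cdots b_{2k-1}=|\pi_{2k}(0)|\le B^{k-1}x_k^2 .
$$

Deleting the entries $\sqrt{b_n}$ with $n\ge2k-1$ leaves an operator with at most $k-1$ positive eigenvalues. Weyl's inequality then gives $x_k^2\le4\sup_{n\ge2k-1}b_n$. With (10) and (11), these two bounds give

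$$
\log(1/x_k)\sim\tfrac12\ell_{2k-1}.
$$

**Step 4: masses.** Let $\omega_k=Q_\infty([-x_k,x_k])$. Since $\pi_n$ has the least $L^2(\mu)$ norm among monic polynomials of degree $n$,

$$
h_{2k-2}\le\int\prod_{j<k}(x^2-x_j^2)^2\,d\mu\le B^{2k-2}\omega_k .
$$

In the other direction, $\log(1/|\pi_{2k-2}(0)|)\sim\ell_{2k-3}$ and $|\pi_{2k-2}'|\le C^k$ on $K$. By Step 3, $|\pi_{2k-2}|\ge\frac12|\pi_{2k-2}(0)|$ on $[-x_k,x_k]$ for large $k$. Hence

$$
h_{2k-2}\ge\tfrac14e^{-B}\pi_{2k-2}(0)^2\,\omega_k .
$$

Together these give $\log(1/\omega_k)\sim\ell_{2k-2}$. In particular, $0$ is not an atom, and $2w_k=\omega_k-\omega_{k+1}\sim\omega_k$. With (11), this proves parts 1 and 2, apart from the equality $x_1=A$.

**Step 5: the energy outside.** Taking $f=\pi_n$ in (2) gives $R_t(x)\ge c\,\pi_n(x)^2/n!$ for real $x$ and $t\le1/s_n$. Integrate over the intervals $[1/s_{n-1},1/s_n]$ and use (11). For some $n_1$,

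$$
E(x)\ge c\sum_{n\ge n_1}\pi_n(x)^2/B^n .
$$

If $|x|>x_1$, the bound on zeros in Step 3 gives $|\pi_n(x)|\ge|x|^n\prod_j(1-x_j^2/x^2)$, and this product is positive. So $G_\infty(x)=\infty$ whenever $|x|\ge A$ and $|x|>x_1$. Since $G_\infty(A)\le\rho_\infty$, we must have $x_1=A$.

**Step 6: the energy inside.** Each $V_{ij}^2$ is a polynomial in $b$ with nonnegative coefficients, divisible by $b_j$ when $j\ge1$. Applying $b_j\,\partial/\partial b_j$ to $\operatorname{Tr}M=\sum_{i,r}V_{ir}^2$ gives $\|Ve_j\|^2\le\alpha_js_j$. Also $\|Ve_0\|^2\le1\le e^Bs_0$. Consequently,

$$
\langle Ve_j,(I+tM)^{-1}Ve_j\rangle\le\min\{Cs_j,1/t\}.
$$

The integral of the right side against $dt/t$ over $(1,\infty)$ is at most $Cs_j(1+\ell_j)$.

By (5), $v(z)=\sum_j\pi_j(z)h_j^{-1/2}Ve_j$, and the series converges absolutely in $\ell^2$. Minkowski's inequality and (11) give

$$
E(z)^{1/2}\le C\sum_j|\pi_j(z)|\sqrt{(1+\ell_j)/j!}\le C\sum_j|\pi_j(z)|A^{-j}.
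$$

For $|z|\le r<A$, we have $|\pi_j(z)|\le r^j\prod_k(1+x_k^2/r^2)$. Thus $E$ is locally bounded on the disc $|z|<A$, and $G_\infty$ is analytic on $(-A,A)$ by Lemma 2. It equals $\rho_\infty$ at the atoms, which accumulate at $0$, so it is constant there. The endpoints are atoms too. This proves part 3. ∎

### D.4 Proof of Corollary 2

The feature map is the tensor product of the one-dimensional feature maps. The partial traces of $\Sigma_Q$ are therefore the covariances of the marginals of $Q$. By (E3), the product of the one-dimensional maximizers is a maximizer, and uniqueness identifies it with $Q_\infty$. Its Shannon entropy is finite by Theorem 2. The last claim is (E2), applied to rank-one components. ∎

### D.5 Proof of Theorem 3

**Step 1: the entropy deficit.** Let $X\sim Q_\infty$, and let $X'$ be independent and uniform on $K$. For $r\in(0,1)$, the law $Q$ of $(1-r)X+rX'$ satisfies

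$$
\mathrm{KL}(Q\|P_\theta)\le m\log(1/r)+C,\qquad\|\Sigma_Q-\Sigma_{Q_\infty}\|\le Cr .
$$

Lemma 1 and (3), with $r=\lambda^{-1/\beta}$, give $\rho_\infty-H(Q_\lambda)\le C\log\lambda/\lambda$ for $\lambda\ge2$. By (E3), each marginal obeys the same bound relative to its own interval.

Fix one marginal $Q_\lambda'$, and use the one-dimensional notation of D.1–D.3 for its interval. Since $G_\infty\le\rho_\infty$,

$$
D(\Sigma_{Q_\lambda'}\|M)=\int G_\infty\,dQ_\lambda'-H(Q_\lambda')\le C\log\lambda/\lambda .
$$

**Step 2: a test polynomial.** For a nonzero real polynomial $g$, apply (E1) to the two-outcome measurement that projects onto $g$. Binary relative entropy between parameters $y$ and $y'$ is at least $(\sqrt y-\sqrt{y'})^2$. Hence

$$
\int g^2e^{-x^2}dQ_\lambda'\le2\int g^2d\mu+2\|g\|^2D(\Sigma_{Q_\lambda'}\|M).
$$

Take $g=\prod_{j\le k}(x^2-x_j^2)$ with $k=\lceil\log\log\lambda\rceil$. Then $\|g\|^2\le(1+B)^{2k}(2k)!=\lambda^{o(1)}$. Also $\int g^2d\mu\le B^{2k}\omega_{k+1}$, and $\omega_{k+1}\le1/\lambda$ for large $\lambda$. Therefore $\int g^2dQ_\lambda'\le\lambda^{-1+o(1)}$.

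**Step 3: concentration.** Fix $N$, and put $\eta=(x_N+x_{N+1})/2$. There is $c_N\in(0,1)$ such that any $x$ with $|x|\ge\eta$ has at most one root of $g$ within distance $c_N$. For such $x$,

$$
|g(x)|\ge c_N^{2k}\operatorname{dist}(x,\operatorname{supp}\mu).
$$

By Markov's inequality, the points with $|x|\ge\eta$ at distance more than $\lambda^{-a}/\sqrt m$ from $\operatorname{supp}\mu$ have $Q_\lambda'$-mass at most $\lambda^{2a-1+o(1)}$, which tends to $0$. By weak convergence, $Q_\lambda'(|x|<\eta)\to\omega_{N+1}$. Let $N\to\infty$ and take a union bound over the coordinates. This proves the first claim.

In each coordinate, only $O(\log\log\lambda)$ of the $x_j$ exceed $\lambda^{-a}$. The $\lambda^{-a}$-neighborhood $F$ of the support of the product law therefore has volume at most $\lambda^{-am+o(1)}$. Conditioning on membership in $F$ gives

$$
h_{\rm diff}(Q_\lambda)\le\log2+Q_\lambda(F)\log|F|+Q_\lambda(F^c)\log|K|\le-(am-o(1))\log\lambda .
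$$

Since $a<1/2$ is arbitrary, the second claim follows. ∎
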